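\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{When Individual Secrecy Costs No Rate in the Broadcast Channel With Arbitrary Receiver Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $K$-receiver discrete memoryless broadcast channel with a passive eavesdropper, where each receiver requests its own uniform message and knows an arbitrary subset of the other messages. Suppose that every receiver is less noisy than the eavesdropper and knows a message whose rate is at least that of its own. We show that such a rate tuple, if achievable without secrecy, is achievable by deterministic encoders with vanishing individual leakage rates. The capacity region need not be known. When the less noisy assumption is dropped for a given set of receivers, we find the exact condition on the side information under which the symmetric capacity is preserved on every channel. When it is dropped for all receivers, we find the exact condition for all positive rate tuples. For index coding with equal message sizes and nonempty side information sets, perfect individual secrecy with zero error is possible at the ordinary broadcast rate, nonlinear codes included. If every receiver knows at least $d$ messages, protecting every $d$ messages jointly multiplies this rate by at most $d+1$, and factors arbitrarily close to $d$ can be necessary.
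\end{abstract}

\section{Introduction}

\subsection{Background}

A broadcast signal reaches unintended listeners as well as its addressees. The two classical protections each have a cost. Shannon's one-time pad \cite{Shannon} consumes a shared key, and Wyner's wiretap code \cite{Wyner} spends part of the channel on random bits. Carleial and Hellman \cite{CH} observed that the second cost can disappear when several messages need only be protected one at a time, because the messages can hide one another. This requirement is called individual secrecy.

Receiver side information offers a further resource, since a message that a receiver already knows can serve as a key. Chen, Koyluoglu and Sezgin \cite{CKS} and Mansour, Schaefer and Boche \cite{MSB} developed this idea for two receivers that know each other's messages. Tan, Ong and Asadi \cite{TOA} then removed a message split and a random component from the superposition-Marton scheme of \cite{CKS}. Their wider aim was a general rule for adding individual secrecy to an existing error-correcting scheme, and they suggested that their approach should extend to more receivers.

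Two difficulties stand in the way of such a rule. First, the best codes are unknown. Marton coding is suboptimal even for two receivers \cite{HLL}, and the noiseless case is index coding, where linear codes do not suffice \cite{MCJ}. Second, encryption interferes with side information. If receiver~1 knows $M_2$ and the sender replaces $M_1$ by $M_1\oplus M_2$, then a third receiver that knows only $M_1$ can no longer use it for decoding.

\subsection{Contributions}

We give a precoding method that makes no assumption on the structure of the error-correcting code. It encrypts only as many bits of a message as the eavesdropper has learned about it, and leaves a hash of the message unencrypted. A receiver that is less noisy than the eavesdropper can rebuild its side information from this hash and its own channel output. For independent uniform messages, each requested by one receiver, we prove the following.
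\begin{itemize}
\item If every receiver is less noisy than the eavesdropper and knows at least one message, individual secrecy does not reduce the symmetric capacity and needs no encoder randomness. Unequal rates are covered if each receiver knows a message of at least its own rate. Secrecy here means vanishing leakage rate, as in \cite{CKS,TOA}.
\item If a given set of receivers is exempt from the less noisy assumption, a combinatorial condition on the side information is necessary and sufficient for the symmetric capacity to be preserved on every channel. This and the previous result form Theorem~\ref{thm:main}.
\item With no assumption on the channel, $K$ explicit inequalities describe exactly which positive rate tuples can always be secured without loss (Theorem~\ref{thm:all}).
\item In index coding with equal message sizes and nonempty side information sets, perfect individual secrecy with zero error does not increase the broadcast rate (Theorem~\ref{thm:index}). If every receiver knows at least $d$ messages, the worst-case cost of protecting every $d$ messages jointly is a factor between $d$ and $d+1$ (Theorem~\ref{thm:block}).
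\end{itemize}

\subsection{Paper Organization}

Section II defines the model and Section III reviews earlier results. Section IV presents the precoding steps and the theorems for noisy channels. Section V treats the noiseless channel, and Section VI concludes.

\section{System Model}

Logarithms are to base two unless marked otherwise. We write $[K]=\{1,\dots,K\}$, $[x]^+=\max\{x,0\}$ and $M_\cS=(M_k)_{k\in\cS}$. Binary strings of length $B$ are identified with elements of the field of size $2^B$.

The channel $p(y_1,\dots,y_K,z|x)$ is memoryless and has finite alphabets. Receiver $k$ observes $Y_k$, requests $M_k$ and knows $M_{\cA_k}$, where $\cA_k\subseteq[K]\setminus\{k\}$. Put $\cN_k=\cA_k\cup\{k\}$. The eavesdropper observes $Z$.

\textit{Definition 1:} A code of length $n$ consists of
\begin{itemize}
\item independent messages $M_k$, uniform on $\{0,1\}^{b_k}$, for $k\in[K]$;
\item a possibly stochastic encoder from $M_{[K]}$ to $X^n$; and
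\item decoders $\hat M_k=g_k(Y_k^n,M_{\cA_k})$, for $k\in[K]$.
\end{itemize}

A tuple $R=(R_1,\dots,R_K)$ of positive rates is \emph{achievable} if there is a sequence of codes with $b_k/n\to R_k$ and $P\{\hat M_k\ne M_k\}\to0$ for all $k$. Deterministic encoders suffice for this, since the encoder's randomness can be fixed. The tuple is \emph{securely achievable} if, in addition,
\begin{equation}
\tfrac1n I(M_k;Z^n)\to0\quad\text{for all }k\in[K].
\end{equation}
Both properties pass to limits of rate tuples. The symmetric capacities $R_{\rm sym}$ and $R_{\rm sym}^{\rm sec}$ are the suprema of the common rates that are achievable and securely achievable, respectively, and are zero if there is no such rate.

Receiver $k$ is \emph{less noisy} than the eavesdropper \cite{KM} if $I(V;Y_k)\ge I(V;Z)$ for every $p(v,x)$. In that case, whenever $(V,W)\to X^n\to(Y_k^n,Z^n)$ is a Markov chain,
\begin{equation}\label{eq:ln}
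H(V|W,Y_k^n)\le H(V|W,Z^n).
\end{equation}
Indeed, by the Csisz\'ar sum identity, the right side minus the left side equals $\sum_t[I(V;Y_{k,t}|W_t)-I(V;Z_t|W_t)]$, where $W_t=(W,Y_k^{t-1},Z_{t+1}^n)$.

\textit{Definition 2:} For $\Omega\subseteq[K]$, let $\cW(\Omega)$ be the class of channels in which every receiver outside $\Omega$ is less noisy than the eavesdropper. Message $l$ is an \emph{$\Omega$-pad} of message $j$ if
\begin{equation}
l\in\cA_j,\quad\text{and}\quad l\in\cN_k\text{ for every }k\in\Omega\text{ with }j\in\cA_k.
\end{equation}

Every message known to receiver $j$ is an $\emptyset$-pad of $j$. At the other extreme, $\cW([K])$ contains all channels, including those with $Z=X$.

\section{Related Works}

The starting point is the following consequence of sending $M_1\oplus M_2$.

\begin{theorem}[Chen et al.~\cite{CKS}]\label{thm:cks}
Let $K=2$, $\cA_1=\{2\}$ and $\cA_2=\{1\}$. For every channel and every $p(x)$, positive rates with $R_1=R_2\le\min\{I(X;Y_1),I(X;Y_2)\}$ are securely achievable.
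\end{theorem}

Chen et al.\ also found the two-receiver secrecy capacity region for several classes of channels. They noted that there is no rate loss in a noiseless example where each of $K$ receivers knows one message and requests all the others. The schemes in \cite{TOA,TOA2,TOA3} concern two receivers and particular random codebooks.

Secure multiplex coding \cite{KYO,HM} and weakly secure network coding \cite{BN} also let messages hide one another. In particular, Hayashi and Matsumoto \cite{HM} place an invertible hash in front of an arbitrary error-correcting code. There, the receiver decodes all the protected messages and can invert the precoder. Our second precoding step descends from this idea, but must serve receivers that see only some of the messages.

For index coding, Dau, Skachek and Chee \cite{DSC} introduced block security and expressed the security of a given linear code through its minimum distance. Ong et al.\ \cite{OVYKY} determined when secure index codes exist against an eavesdropper that knows any $t$ messages, and constructed such codes. Liu et al.\ \cite{LVKS} gave inner and outer bounds, and used them to settle the feasible instances with at most four messages. Mojahedian, Aref and Gohari \cite{MAG} related secure and ordinary index coding in a different model, with shared keys and joint secrecy. To our knowledge, the general comparisons with the ordinary broadcast rate in Theorems~\ref{thm:index} and~\ref{thm:block} are new.

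We use two standard tools. Lemma~\ref{lem:hash} is a form of Slepian--Wolf binning \cite{SW}. Lemma~\ref{lem:dual} is the duality between index codes and storage codes \cite{ALSWH,Maz,SD}. Covering by translates, on which that duality rests, also underlies the zero-error result of \cite{LE}.

\section{Proposed Precoding for the Broadcast Channel With Arbitrary Side Information}

In the first three subsections, fix a channel in $\cW(\Omega)$ and an achievable tuple $R$. Assume that each message $j$ has an $\Omega$-pad $\pi(j)$ with
\begin{equation}\label{eq:bal}
R_{\pi(j)}\ge R_j.
\end{equation}
Iterating $\pi$ from any message leads to a cycle. The cycles are disjoint, and by (\ref{eq:bal}) all messages on a cycle $C$ have the same rate $R_C$. Step~1 ensures that each cycle, taken as a whole, has equivocation rate at least $R_C$. Step~2 passes equivocation from $\pi(j)$ to $j$.

\subsection{Equivocation Profiles}

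Call a function $h$ on the subsets of $[K]$ a \emph{profile} if, for every $\epsilon>0$, there is a deterministic encoder, with $b_j=b_k$ whenever $R_j=R_k$, such that for all $k$ and $\cS$,
\begin{equation}\label{eq:profile}
\Big|\frac{b_k}{n}-R_k\Big|\le\epsilon,\qquad
\frac1nH(M_k|Y_k^n,M_{\cA_k})\le\epsilon,\qquad
\Big|\frac1nH(M_\cS|Z^n)-h(\cS)\Big|\le\epsilon.
\end{equation}
The profiles form a compact set. Each is monotone and submodular, and satisfies $h(k)\le R_k$. We write $h(\cS|\cS')=h(\cS\cup\cS')-h(\cS')$.

When constructing a profile, we may use a public \emph{seed} $\Theta$, uniform on a finite set and independent of the messages, and condition all entropies in (\ref{eq:profile}) on it. To remove the seed, concatenate one block for each of its values, with independent message parts in different blocks. The resulting encoder is deterministic and has the same normalized entropies.

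Profiles exist. Take reliable deterministic codes for $R$, and move $o(n)$ message bits into the seed so that equal rates have equal sizes. Then apply Fano's inequality and pass to a convergent subsequence.

\begin{lemma}\label{lem:finish}
If some profile has $h(k)=R_k$ for all $k$, then $R$ is securely achievable by deterministic encoders in which messages of equal rate have equal size.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:finish}]
An encoder satisfying (\ref{eq:profile}) has $I(M_k;Z^n)\le2n\epsilon$. Use it $L$ times. By the Slepian--Wolf theorem, a fixed function of the $k$th message with $\lceil2Ln\epsilon\rceil$ bits lets receiver $k$ decode with error probability tending to zero as $L\to\infty$.

Each receiver's channel has positive capacity, because $R_k>0$ is achievable. These extra bits can therefore be delivered in $K$ further slots of total length at most $cLn\epsilon$, where $c$ depends only on the channel. The slots add at most $cLn\epsilon\log|\mathcal Z|$ to each leakage. Let $L\to\infty$ and let $\epsilon\to0$ slowly, filling with fixed symbols to obtain all blocklengths.
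\end{IEEEproof}

\begin{lemma}\label{lem:hash}
Let $L\to\infty$, and let $V$ take at most $2^{O(L)}$ values. Suppose that, with probability $1-o(1)$, $V$ lies in a list of size at most $2^\ell$ determined by $W$. Let $F$ be a random map into $\{0,1\}^r$, independent of $(V,W)$, with $P\{F(v)=F(v')\}\le2^{1-r}$ for $v\ne v'$. Then
\begin{equation}
H(V|F(V),F,W)\le[\ell-r]^++o(L).
\end{equation}
If $(V,W)$ consists of $L$ independent copies of a fixed pair, one may take $\ell=H(V|W)+o(L)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hash}]
Let $J$ count the list entries $v\ne V$ with $F(v)=F(V)$, so that $\mathbb EJ\le2^{\ell+1-r}$. Conditioning on whether $V$ is in the list bounds the entropy by $1+o(L)+\mathbb E\log(1+J)$. Jensen's inequality gives the first claim. For the second, use the conditionally typical sequences as the list.
\end{IEEEproof}

Both steps begin with a profile $h$ and $L$ uses of an encoder satisfying (\ref{eq:profile}). We denote the inputs of this repeated encoder by $U_k\in\{0,1\}^{B_k}$, where $B_k=Lb_k$, and its channel outputs by $\bY_k$ and $\bZ$. New messages $M_k$ of the same sizes are mapped to $U=U_{[K]}$ in such a way that $U$ is uniform.

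Write $\alpha\lesssim\alpha'$ for $\alpha\le\alpha'+cLn\epsilon+o(L)$, where $c$ depends only on $K$. A receiver \emph{recovers} a variable if its conditional entropy, given the receiver's information and the seed, is $\lesssim0$. Recoveries compose by the chain rule, and receiver $k$ recovers $U_k$ from $(\bY_k,U_{\cA_k})$. If every receiver $k$ recovers $M_k$, then taking $L$ large and letting $\epsilon\to0$ along a subsequence gives a new profile.

\subsection{Precoding Step 1}

The first step puts one-time pads on the cycles about which the eavesdropper knows too much. The padded inputs satisfy a parity check, which lets the less noisy receivers decode them without side information.

\begin{lemma}\label{lem:pad}
There is a profile $h'$ with $h'(C)\ge R_C$ for every cycle $C$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pad}]
Let $h$ be any profile. Select distinct cycles $C_1,C_2,\dots$ for as long as it is possible to have
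\begin{equation}\label{eq:greedy}
h(C_s|C_1\cup\dots\cup C_{s-1})<R_{C_s}.
\end{equation}
Let $\cT$ be their union. Every unselected cycle has $h(C|\cT)\ge R_C$.

The seed consists of independent field elements $a_j$ and $e_j$ for $j\in\cT$, where $a_j$ is uniform on the nonzero elements and $e_j$ is uniform. Set
\begin{equation}\label{eq:pad}
U_j=a_j^{-1}\big(M_j+M_{\pi(j)}+e_j\big)\quad(j\in\cT),\qquad U_j=M_j\quad(j\notin\cT).
\end{equation}
Then $U$ is uniform and independent of the $a_j$. For any nonempty subset of a selected cycle with $B$-bit messages, the map $u\mapsto\sum_ja_ju_j$ on that subset has collision probability at most $1/(2^B-1)\le2^{1-B}$.

\emph{Equivocation.} Adding the same element to all messages of a selected cycle leaves $U$ unchanged. Hence each $M_j$ with $j\in\cT$ is independent of $(\bZ,\Theta)$, and selected cycles meet the requirement. Given $U_\cT$, the seed is independent of $(U,\bZ)$. For an unselected cycle, therefore,
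\[
H(M_C|\bZ,\Theta)\ge H(U_C|\bZ,U_\cT)\gtrsim LnR_C.
\]

\emph{Decoding.} Receiver $k$ knows $M_{\pi(k)}$, so it is enough that it recovers $U_k$.

Let $k\notin\Omega$. By (\ref{eq:ln}) and (\ref{eq:greedy}),
\[
H(U_{C_s}|U_{C_1},\dots,U_{C_{s-1}},\bY_k)\lesssim B,
\]
where $B$ is the message length on $C_s$. The field has characteristic two, so the seed reveals the $B$-bit hash $\sum_{j\in C_s}a_jU_j=\sum_{j\in C_s}e_j$. By Lemma~\ref{lem:hash}, the receiver recovers $U_{C_1},U_{C_2},\dots$ in turn. It then has $U_{\cA_k}$ and recovers $U_k$.

Let $k\in\Omega$. For $j\in\cA_k\cap\cT$ we have $\pi(j)\in\cN_k$, so the receiver can compute $U_j$ unless $\pi(j)=k$. If there is no such exception, we are done. Since $\pi$ permutes $\cT$, there is at most one exception $j$, and $k$ is then on its cycle. In that case the receiver knows $U_{\cA_k\setminus\{j\}}$ and the $B_k$-bit hash
\[
a_jU_j+a_kU_k=M_j+M_{\pi(k)}+e_j+e_k.
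\]
Moreover,
\[
H(U_j,U_k|\bY_k,U_{\cA_k\setminus\{j\}})\le B_j+H(U_k|\bY_k,U_{\cA_k})\lesssim B_k.
\]
By Lemma~\ref{lem:hash}, it recovers $(U_j,U_k)$.
\end{IEEEproof}

\subsection{Precoding Step 2}

The second step is an invertible change of message labels, in the spirit of Carleial--Hellman coding.

\begin{lemma}\label{lem:mix}
Let $h$ be a profile, $i\in[K]$ and $j=\pi(i)$. There is a profile $h'$ such that
\begin{equation}\label{eq:gain}
h'(i)\ge\min\{R_i,h(\{i,j\})\},
\end{equation}
and $h'(\cS)=h(\cS)$ whenever $i\notin\cS$ or $\{i,j\}\subseteq\cS$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mix}]
Put $s=\lceil H(U_i|\bZ)\rceil$ and $r=B_i-s\ge0$. The seed consists of a uniform nonzero field element $a$ and an independent uniformly random function $\phi:\{0,1\}^{B_j}\to\{0,1\}^r$. Split $aU_i=(Q_1,Q_2)$ into $s$ and $r$ bits, and define
\begin{equation}\label{eq:mix}
M_i=\big(Q_1,\;Q_2+\phi(U_j)\big),\qquad M_k=U_k\quad(k\ne i).
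\end{equation}
For each seed this is a bijection, and the precoder is its inverse. Thus $U$ is uniform and independent of the seed. If $i\notin\cS$ or $\{i,j\}\subseteq\cS$, then $M_\cS$ and $U_\cS$ determine each other, so the equivocation of $\cS$ is unchanged.

\emph{Equivocation.} The map $U_i\mapsto Q_1$ has collision probability at most $2^{-s}$. Lemma~\ref{lem:hash} and (\ref{eq:ln}) give
\begin{equation}\label{eq:rebuild}
H(U_i|Q_1,\bZ,a)=o(L),\qquad H(U_i|Q_1,\bY_k,a)=o(L)\quad(k\notin\Omega).
\end{equation}
Consequently,
\begin{align*}
H(M_i|\bZ,\Theta)&\overset{\text{(a)}}{\ge}H(M_i,U_i|\bZ,\Theta)-o(L)\\
&=H(U_i|\bZ)+H(\phi(U_j)|U_i,\bZ,\phi)-o(L)\\
&\overset{\text{(b)}}{\ge}H(U_i|\bZ)+\min\{r,H(U_j|U_i,\bZ)\}-o(L)\\
&\ge\min\{B_i,H(U_i,U_j|\bZ)\}-o(L),
\end{align*}
where (a) follows from (\ref{eq:rebuild}), and (b) from Lemma~\ref{lem:hash} with $V=U_j$ and $W=(U_i,\bZ)$. This gives (\ref{eq:gain}).

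\emph{Decoding.} Receiver $i$ recovers $U_i$ as before and computes $M_i$, since it knows $U_j$. Any other receiver that does not know message $i$ is unaffected. Now let $i\in\cA_k$. If $j\in\cA_k$, the receiver computes $U_i$ from (\ref{eq:mix}). If $k\notin\Omega$, it recovers $U_i$ by (\ref{eq:rebuild}). In both cases it then recovers $U_k=M_k$.

By the definition of a pad, the only remaining case is $k=j$. Put $W=(\bY_j,U_{\cA_j\setminus\{i\}})$. With probability $1-o(1)$, $U_j$ lies in a list of size $2^{Ln\epsilon+o(L)}$ determined by $(U_i,W)$. Running over the $2^r$ values of $Q_2$ gives a list for $(Q_2,U_j)$ of size $2^{r+Ln\epsilon+o(L)}$, determined by $(Q_1,a,W)$. The receiver knows $Q_2+\phi(U_j)$, and the map $(v,u)\mapsto v+\phi(u)$ has collision probability at most $2^{-r}$. By Lemma~\ref{lem:hash}, it recovers $U_j$.
\end{IEEEproof}

\subsection{Individual Secrecy Without Rate Loss}

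We now combine the two steps and show that pads are also necessary.

\begin{theorem}\label{thm:main}
Fix the side information sets and $\Omega\subseteq[K]$.
\begin{enumerate}
\item[(a)] Let $R$ be achievable on a channel in $\cW(\Omega)$. If every message $j$ has an $\Omega$-pad of rate at least $R_j$, then $R$ is securely achievable by deterministic encoders.
\item[(b)] If some message has no $\Omega$-pad, then a channel in $\cW(\Omega)$ has $R_{\rm sym}=1$ and $R_{\rm sym}^{\rm sec}\le1-\frac1{2K}$, even with stochastic encoders.
\end{enumerate}
In particular, $R_{\rm sym}^{\rm sec}=R_{\rm sym}$ on every channel in $\cW(\Omega)$ if and only if every message has an $\Omega$-pad.
\end{theorem}

\textit{Remark:} For $\Omega=\emptyset$, the last condition says only that no $\cA_k$ is empty. The rate hypothesis in (a) cannot be omitted. If $\cA_j=\{l\}$ and $Y_j=Z$, secrecy and Fano's inequality give $nR_j\le H(M_j|Z^n)+o(n)\le nR_l+o(n)$.

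\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) The profiles with $h(C)\ge R_C$ for all cycles form a compact set, which is nonempty by Lemma~\ref{lem:pad}. Choose one that maximizes $\sum_kh(k)$. A cycle containing $i$ also contains $\pi(i)$. Lemma~\ref{lem:mix} therefore preserves the value on every cycle, as well as $h(k)$ for $k\ne i$. By maximality,
\[
h(i)\ge\min\{R_i,h(\{i,\pi(i)\})\}\quad\text{for all }i.
\]
Suppose that $h(i)<R_i$. Then $h(\pi(i)|i)=0$, and so
\[
h(\pi(i))\le h(i)<R_i\le R_{\pi(i)}.
\]
Iterating, we reach a cycle $C$ on which $h(j)<R_C$ and $h(\pi(j)|j)=0$ for all $j$. Submodularity gives $h(C)=h(j)<R_C$, a contradiction. Hence $h(k)=R_k$ for all $k$, and Lemma~\ref{lem:finish} applies.

(b) For any random variable $V$ and sets $\cS,\cS'$,
\begin{equation}\label{eq:meet}
H(V|M_{\cS\cap\cS'})\le H(V|M_\cS)+H(V|M_{\cS'}).
\end{equation}
This holds because the independence of the messages gives
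\[
I(V;M_{\cS\setminus\cS'}|M_{\cS\cap\cS'})\le I(V;M_{\cS\setminus\cS'}|M_{\cS'})\le H(V|M_{\cS'}).
\]

Suppose that $j$ has no $\Omega$-pad, and let $\Omega_j=\{k\in\Omega:j\in\cA_k\}$. Then $\cN_j\cap\bigcap_{k\in\Omega_j}\cN_k=\{j\}$. Take $X=(X_1,\dots,X_K)\in\{0,1\}^K$, let $T$ be a uniform bit generated by the channel, and set
\[
Z=Y_j=X_j,\qquad Y_k=(T,\,X_k\oplus TX_j)\quad(k\in\Omega_j).
\]
Every other receiver observes $Y_k=(X_k,X_j)$. All receivers outside $\Omega$ see $Z$, so the channel is in $\cW(\Omega)$. Uncoded transmission achieves rate one and $Y_j$ is binary, so $R_{\rm sym}=1$.

Let the common rate $\rho$ be securely achievable. Fano's inequality at receiver $j$ gives
\[
H(X_j^n)\ge n\rho-o(n),\qquad H(X_j^n|M_{\cN_j})\le n(1-\rho)+o(n).
\]
At $k\in\Omega_j$ it gives, with products taken symbol by symbol,
\[
H(X_k^n\oplus T^nX_j^n|M_{\cN_k},T^n)\le n(1-\rho)+o(n).
\]
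Since $T^n$ is uniform and independent of $(M_{[K]},X^n)$, the same bound holds with $T^n$ replaced by its complement. The two resulting words add up to $X_j^n$. Hence $H(X_j^n|M_{\cN_k})\le2n(1-\rho)+o(n)$. By secrecy and (\ref{eq:meet}),
\[
n\rho-o(n)\le H(X_j^n|M_j)\le(2K-1)n(1-\rho)+o(n).
\]
Thus $\rho\le1-\frac1{2K}$.
\end{IEEEproof}

\subsection{Arbitrary Rates and Arbitrary Eavesdroppers}

For $\Omega=[K]$ we can give the exact condition at all rates. Define
\begin{equation}
\cD_j=\bigcap_{k:\,j\in\cN_k}\cN_k,
\end{equation}
which consists of $j$ and its $[K]$-pads. If $l\in\cD_j$, then $\cD_l\subseteq\cD_j$. Group the messages into \emph{classes}, placing $j$ and $l$ together when $\cD_j=\cD_l$. Order the classes by increasing $|\cD_j|$. Each $\cD_j$ is then the union of the class of $j$ and some earlier classes. For a class $\cE$, put
\[
\kappa_R(\cE)=\sum_{l\in\cE}R_l-\max_{l\in\cE}R_l.
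\]

\begin{theorem}\label{thm:all}
A positive tuple $R$ is securely achievable on every channel on which it is achievable if and only if
\begin{equation}\label{eq:cone}
R_j\le\sum_{\text{classes }\cE\subseteq\cD_j}\kappa_R(\cE)\quad\text{for all }j\in[K].
\end{equation}
Under (\ref{eq:cone}), the encoders can be deterministic with $I(M_j;X^n)=0$ for every $j$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
\emph{Sufficiency.} Each $\kappa_R(\cE)$ is a minimum of integer linear forms in $R$, so (\ref{eq:cone}) defines a rational polyhedral cone. Choose a positive integer vector $c$ in this cone and $\lambda>0$ such that $\lambda c_j<R_j$ for all $j$, with $\lambda c$ as close to $R$ as desired. Let $\mathbb F$ be the field of size $2^{\lfloor\lambda n\rfloor}$, and take $M_j\in\mathbb F^{c_j}$.

Let $v=(v_\cE)_\cE$ with $v_\cE\in\mathbb F^{\kappa_c(\cE)}$. Choose linear maps $v\mapsto G_jv\in\mathbb F^{c_j}$, where $G_jv$ depends only on $(v_\cE)_{\cE\subseteq\cD_j}$, with two properties:
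\begin{itemize}
\item each $G_j$ is onto;
\item for each class $\cE$ and $j\in\cE$, the map $v_\cE\mapsto(G_lv)_{l\in\cE\setminus\{j\}}$ is injective when the rest of $v$ is fixed.
\end{itemize}
The dimensions allow this, by (\ref{eq:cone}) and the definition of $\kappa$. For large $n$, uniformly random matrices have all these ranks with high probability.

Going through the classes in order, we see that $(G_lv)_{l\in\cD_j\setminus\{j\}}$ determines $v_\cE$ for every $\cE\subseteq\cD_j$. It therefore determines $G_jv$ through a linear map $\Lambda_j$. Define
\[
W_j=M_j-\Lambda_j(M_{\cD_j\setminus\{j\}}).
\]
Adding $(G_lv)_{l\in[K]}$ to the messages leaves $W_{[K]}$ unchanged. As $G_j$ is onto, each $M_j$ is independent of $W_{[K]}$.

Take a reliable deterministic code for $R$, with message lengths $b_j$. Feed it $U_j=\sigma_j(W_j)$, where the $\sigma_j$ are independent uniformly random functions into $\{0,1\}^{b_j}$. Averaged over these functions, $U$ is uniform. If $l\in\cN_k$, then $\cD_l\subseteq\cN_k$. Receiver $k$ can thus compute the inputs $U'_{\cN_k}$ that would result from any candidate $m'_k$. It accepts the candidate if $g_k(Y_k^n,U'_{\cA_k})=U'_k$.

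The true message is accepted with probability $1-o(1)$. A false candidate changes $W_k$, so its $U'_k$ is uniform and independent of $(Y_k^n,U'_{\cA_k})$. Some false candidate is accepted with probability at most $2^{\lambda nc_k-b_k}\to0$. Fix functions $\sigma_j$ with small total error probability. The codeword depends only on $W_{[K]}$, so the leakage is zero. Finally, let $\lambda c\to R$.

\emph{Necessity.} Fix an integer $b>\max_kR_k$ and $\eta\in(0,1)$. Let $X=(X_1,\dots,X_K)$ with $X_k\in\{0,1\}^b$, and let $Z=X$. Receiver $k$ observes $(T_k,O_k)$, where a channel state $T_k$ selects
\[
O_k=\begin{cases}
\text{an erasure}&\text{with probability }1-R_k/b,\\
X_k&\text{with probability }(1-\eta)R_k/b,\\
X_k\oplus X_l&\text{with probability }\eta R_k/(b|\cA_k|),\text{ for each }l\in\cA_k.
\end{cases}
\]
If $\cA_k$ is empty, then $O_k=X_k$ with probability $R_k/b$. Separate erasure codes achieve $R$, because receiver $k$ can cancel $X_l$.

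Suppose that $R$ is securely achievable on this channel. Since $H(O_k^n|T_k^n)\le nR_k$, Fano's inequality gives
\begin{equation}\label{eq:tight}
H(O_k^n|M_{\cN_k},T_k^n)=o(n),\qquad H(O_k^n|M_{\cA_k},T_k^n)\ge nR_k-o(n).
\end{equation}
Apply $t$ independent state sequences to the same input, with $t$ fixed. The $t$ observations have entropy $o(n)$ given $M_{\cN_k}$ and the states. They determine $X_{\cN_k}$ at each time at which every possible state occurs among the $t$ states. The expected fraction $\theta_t$ of other times tends to zero as $t\to\infty$. Thus $H(X_{\cN_k}^n|M_{\cN_k})\le nKb\theta_t+o(n)$ for every $t$, and so this entropy is $o(n)$. By (\ref{eq:meet}), $H(X_j^n|M_{\cD_j})=o(n)$.

Observations of the third kind have entropy at most $\eta nR_j$ given the states. As $\cD_j\setminus\{j\}\subseteq\cA_j$, the second part of (\ref{eq:tight}) yields
\[
H(X_j^n|M_{\cD_j\setminus\{j\}})\ge(1-\eta)nR_j-o(n).
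\]
It follows that $I(M_j;X_j^n|M_{\cD_j\setminus\{j\}})\ge(1-\eta)nR_j-o(n)$, and hence
\begin{equation}\label{eq:last}
H(M_j|X^n,M_{\cD_j\setminus\{j\}})\le\eta nR_j+o(n).
\end{equation}
Expand $H(M_{\cD_j}|X^n)$ by the chain rule, class by class. In each class, put a message of largest rate last and apply (\ref{eq:last}) to it. Together with secrecy, this gives
\[
nR_j-o(n)\le H(M_{\cD_j}|X^n)\le n\sum_{\cE\subseteq\cD_j}\kappa_R(\cE)+\eta n\sum_kR_k+o(n).
\]
Since $\eta$ is arbitrary, (\ref{eq:cone}) follows.
\end{IEEEproof}

\begin{corollary}\label{cor:comp}
Suppose that each receiver knows all the other messages, and let $R$ be a positive tuple with $2\max_kR_k\le\sum_kR_k$. For any eavesdropper, $R$ is securely achievable if and only if some $p(x)$ satisfies $R_k\le I(X;Y_k)$ for all $k$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:comp}]
The mutual information inequalities describe the capacity region without secrecy \cite{Tuncel}. There is a single class, so (\ref{eq:cone}) is the stated condition on $R$.
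\end{IEEEproof}

For $K=2$, this recovers Theorem~\ref{thm:cks}.

\section{Perfect Secrecy on the Noiseless Channel}

In this section, all messages are uniform on a common alphabet of size $q\ge2$. An \emph{index code} is a map $f$ on $[q]^K$ such that $m_k$ is a function of $(f(m),m_{\cA_k})$ for every $k$. Its rate is $\log_q|\operatorname{range}f|$. The \emph{broadcast rate} $\beta$ is the infimum of the rate over all $q$ and $f$.

The code is \emph{$d$-secure} if $f(M)$ is independent of $M_\cS$ whenever $|\cS|=d$. An eavesdropper that knows any $t<d$ messages then learns nothing about any $d-t$ others, which is the block security of \cite{DSC}. Let $\beta_d$ be the infimum of the rates of $d$-secure codes. Such codes require $|\cA_k|\ge d$ for all $k$, because $f(M)$ is never independent of $M_{\cN_k}$.

A \emph{storage code} is a set $\cC\subseteq[q]^K$ on which coordinate $k$ is a function of the coordinates in $\cA_k$, for every $k$.

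\begin{lemma}[\cite{ALSWH,Maz,SD}]\label{lem:dual}
Every storage code has at most $q^{K-\beta}$ words. For each $\epsilon>0$ and all large $q$, there is one with at least $q^{K-\beta-\epsilon}$ words.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dual}]
Give the alphabet any group structure. A random left translate of $\cC$ contains a given word with probability $|\cC|/q^K$. By the union bound, there are
\begin{equation}\label{eq:cover}
\big\lfloor(q^K/|\cC|)\,K\ln q\big\rfloor+1
\end{equation}
translates that cover $[q]^K$. Each is a storage code, so naming the first one that contains $m$ is an index code. Applying this to Cartesian powers of $\cC$ proves the first claim. For the second, take the largest fiber of a nearly optimal index code, form Cartesian powers, and embed their alphabets in $[q]$.
\end{IEEEproof}

\subsection{Individual Secrecy}

Theorem~\ref{thm:main} leaves a vanishing error probability and leakage rate. On the noiseless channel, we can remove both by making the code invariant under a group.

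\begin{theorem}\label{thm:index}
If every $\cA_k$ is nonempty, then $\beta_1=\beta$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:index}]
Clearly $\beta_1\ge\beta\ge1$. The common rate $1/\beta$ is achievable on the binary channel $Y_1=\dots=Y_K=Z=X$. Fix $0<\delta\le1/(16K)$. Theorem~\ref{thm:main}(a) with $\Omega=\emptyset$, whose codes come from Lemma~\ref{lem:finish}, gives deterministic encoders $f:[q]^K\to\{0,1\}^n$ for arbitrarily large $q=2^b$, with
\[
n\le(\beta+\delta)b,\qquad I(M_k;f(M))\le\delta^2b\quad\text{for all }k,
\]
and total error probability at most $1/8$.

We first extract a storage code in which no symbol is frequent. Let $\imath_k=\log\big(qP(M_k|f(M))\big)$. Its mean is $I(M_k;f(M))$. Its negative part has mean at most one, because $x\log(1/x)\le1$. By Markov's inequality, $P\{\imath_k>\delta b\}\le2\delta$ for large $b$.

Call a message tuple \emph{good} if all receivers decode it correctly and $\imath_k\le\delta b$ for all $k$. Bad tuples have probability at most $1/4$. Fibers of $f$ in which most tuples are bad have total probability at most $1/2$. Fibers of size less than $q^K2^{-n}/4$ have total probability at most $1/4$. Choose a fiber of neither kind, and let $\cC$ be its set of good tuples. Then $\cC$ is a storage code with
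\[
|\cC|\ge q^{K-\beta-\delta}/8,
\]
and at most $2q^{\delta-1}|\cC|$ of its words have a given symbol in a given coordinate.

Put $t=\lfloor q^{1-\delta}/(4K)\rfloor$. Consider the $t\times K$ arrays whose rows lie in $\cC$ and whose columns have no repeated symbol. When the rows are chosen one at a time, at most $2tKq^{\delta-1}|\cC|\le|\cC|/2$ words are excluded at each stage. There are thus at least $(|\cC|/2)^t$ arrays. The sets of symbols in the $K$ columns can be chosen in at most $(eq/t)^{tK}$ ways. Keep the arrays with the most common choice, and identify each column's symbol set with $[t]$.

Every column is now a permutation of $[t]$. The retained arrays form a storage code $\cC'\subseteq\Gamma^K$ over the symmetric group $\Gamma$ on $[t]$. Since $\log(eq/t)=\delta b+O(1)$ and $\log|\Gamma|\le tb$,
\[
\log_{|\Gamma|}|\cC'|\ge K-\beta-(K+1)\delta-o(1).
\]
Permuting rows preserves $\cC'$. In other words, $\cC'$ is invariant under $(m_1,\dots,m_K)\mapsto(m_1g,\dots,m_Kg)$ for $g\in\Gamma$. Every left translate of $\cC'$ has the same invariance.

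Cover $\Gamma^K$ by left translates as in (\ref{eq:cover}), and send the index of the first one that contains $M$. This is an index code of rate at most $\beta+(K+1)\delta+o(1)$. Its output is constant on each orbit $\{(m_1g,\dots,m_Kg):g\in\Gamma\}$, and each coordinate is uniform on each orbit. The code is therefore $1$-secure. Let $q\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\subsection{Joint Secrecy of Several Messages}

Theorem~\ref{thm:index} does not extend to $d\ge2$, but the loss is bounded independently of $K$.

\begin{theorem}\label{thm:block}
Let $d\ge1$. If $|\cA_k|\ge d$ for all $k$, then $\beta_d\le(d+1)\beta$. For each integer $t\ge2$, there is an instance with all $|\cA_k|=d$ and $\beta_d\ge d(1-1/t)\beta$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:block}]
\emph{Lower bound.} Arrange $t$ groups of $d$ messages in a ring. The $s$th receiver of a group knows the rest of its group and the $s$th message of the next group. Sending the sum of each group shows that $\beta\le t$.

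In a $d$-secure code, each group has entropy $d\log q$ given $f(M)$. Also $H(M_{\cN_k}|f(M))=H(M_{\cA_k}|f(M))\le d\log q$, and $\cN_k$ consists of the group of $k$ and one message of the next group. Given $f(M)$, each group therefore determines the next. Hence $H(M|f(M))=d\log q$, and $H(f(M))=d(t-1)\log q$.

\emph{Upper bound.} For $\cV\subseteq[K]$, let $\beta(\cV)$ be the broadcast rate after deleting all messages and receivers outside $\cV$, with $\beta(\emptyset)=0$. Choose $\cV$ to minimize $(d+1)\beta(\cV)+K-|\cV|$. The minimum is at most $(d+1)\beta$, and minimality gives
\begin{equation}\label{eq:min}
\beta(\cV)-\beta(\cV\setminus\cS)\le\frac{|\cS|}{d+1}\quad\text{for all }\cS\subseteq\cV.
\end{equation}
Fixing the coordinates $\cS$ of a storage code on $\cV$ leaves a storage code on $\cV\setminus\cS$. By Lemma~\ref{lem:dual}, the number of words with given values on $\cS$ is at most
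\begin{equation}\label{eq:fiber}
q^{|\cV\setminus\cS|-\beta(\cV\setminus\cS)}.
\end{equation}
For $k\in\cV$, put $\cN'_k=\cN_k\cap\cV$. The projection of a storage code onto $\cN'_k$ has at most $q^{|\cN'_k|-1}$ words. With (\ref{eq:fiber}) and Lemma~\ref{lem:dual}, this gives $\beta(\cV)\ge\beta(\cV\setminus\cN'_k)+1$. Thus $|\cN'_k|\ge d+1$ by (\ref{eq:min}).

Fix $\epsilon>0$ and a large prime power $q$. Let $\cC$ be a storage code on $\cV$ with at least $q^{|\cV|-\beta(\cV)-\epsilon}$ words. Let $\cG\subseteq\mathbb F_q^K$ be a Reed--Solomon code of dimension $d$, so that its projection onto any $d$ coordinates is bijective. The sender replaces $m$ by a fixed representative $w$ of the coset $m+\cG$, and sends a function of $w$. Any such encoder is $d$-secure.

For each $k\notin\cV$, fix $d$ coordinates in $\cA_k$. The sender transmits $w_k-\gamma_k$, where $\gamma\in\cG$ agrees with $w$ on those coordinates. This quantity is the same for $w$ and $m$, so receiver $k$ obtains $m_k$. These transmissions have total rate $K-|\cV|$.

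A receiver $k\in\cV$ need only find $w_{\cN'_k}$. It then knows at least $d$ coordinates of $w-m\in\cG$, and hence $m_k$. Its \emph{candidates} are the words $u$ on $\cN'_k$ whose restriction to $\cN'_k\setminus\{k\}$ agrees with some word of $w+\cG$. It can list them from its side information, and there are $q^{d+1}$ of them.

Put $J=\lceil q^{(d+2)\epsilon}\rceil$. A \emph{description} consists of functions $\sigma_{l,j}:\mathbb F_q\to[q]$ and $\tau_j:\mathbb F_q\to[J]$, for $l\in[d+1]$ and $j\in\cV$. It \emph{fits} $w$ if
\[
(\sigma_{l,j}(w_j))_{j\in\cV}\in\cC\quad\text{for all }l,\qquad\tau_j(w_j)=1\quad\text{for all }j\in\cV.
\]
A candidate $u$ of receiver $k$ \emph{passes} if $(\sigma_{l,j}(u_j))_{j\in\cN'_k}$ lies in the projection of $\cC$ for all $l$, and $\tau_j(u_j)=1$ for all $j\in\cN'_k$. If the description fits $w$, the true candidate passes.

A uniformly random description fits $w$ with probability
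\[
p_0=(|\cC|/q^{|\cV|})^{d+1}J^{-|\cV|}.
\]
Condition on this event. The $d+1$ images of $w_\cV$ are then independent and uniform on $\cC$, while all function values at other arguments remain independent and uniform. Consider the false candidates of receiver $k$ that agree with $w$ exactly on $\cS\subsetneq\cN'_k$.
\begin{itemize}
\item If $k\notin\cS$, there are at most $q^{d+1}$ of them. Each passes the $l$th test with probability at most $1/q$, since $\sigma_{l,k}(u_k)$ is uniform and independent of the other coordinates.
\item If $k\in\cS$, then $|\cS|\le d$, and there are at most $q^{d+1-|\cS|}$ of them. By (\ref{eq:min}) and (\ref{eq:fiber}), any value of $(\sigma_{l,j}(u_j))_{j\in\cN'_k}$ has probability at most $q^{-|\cN'_k|+|\cS|/(d+1)+\epsilon}$. Each therefore passes the $l$th test with probability at most $q^{|\cS|/(d+1)+\epsilon-1}$.
\end{itemize}
In either case, the expected number that pass all $d+1$ tests is at most $q^{(d+1)\epsilon}$. A false candidate also has to pass the independent $\tau$ test, which has probability at most $1/J$. Summing over $k$ and $\cS$, some false candidate passes with probability at most $K2^Kq^{-\epsilon}\le1/2$ for large $q$.

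For each $w$, a random description thus lets all receivers in $\cV$ decode with probability at least $p_0/2$. By the union bound, some fixed list of $\lfloor(2/p_0)K\ln q\rfloor+1$ descriptions contains such a description for every $w$. The sender names the first one. The total rate is at most
\[
K-|\cV|+(d+1)(\beta(\cV)+\epsilon)+K(d+2)\epsilon+o(1).
\]
Let $q\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{Discussions and Conclusion}

Tan, Ong and Asadi \cite{TOA} removed Wyner randomization from one layer of a two-receiver scheme. Under the hypotheses of Theorem~\ref{thm:main}(a), no such randomization is needed anywhere, for any number of receivers and whatever form the optimal codes take. It is enough to place one-time pads on the cycles whose equivocation is too small, and then to mix each message with its pad. In particular, when all receivers are less noisy than the eavesdropper and have some side information, every formula or bound for the symmetric capacity without secrecy also holds with individual secrecy.

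The eavesdropper's strength matters only through the pad condition. For example, let three receivers each know the next receiver's message in cyclic order. Individual secrecy costs no symmetric rate when all three are less noisy than the eavesdropper. If even one is exempted, the message it knows has no pad, and some channel shows a loss.

The proofs assume independent uniform messages and do not give efficient codes. Theorem~\ref{thm:main}(a) guarantees a vanishing leakage rate, and we have not shown that the total leakage can vanish in that generality. We have also not determined the secrecy capacity region at rates outside the conditions of Theorems~\ref{thm:main} and~\ref{thm:all}. Finally, for $d\ge2$, it remains open whether the factor $d+1$ in Theorem~\ref{thm:block} can be lowered to $d$.

\end{document}
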